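# Classical Multidimensional Scaling with Missing Distances: A Worst-Case Threshold for Nonglobal Minimizers

Claude

*Autonomous unpublished manuscript*

## Summary

Classical multidimensional scaling has no nonglobal minimizers, but its extensions to missing or bounded dissimilarities may have them. We ask how many distances each point can lose, in the worst possible pattern, before they appear. Suppose that the data are exact and come from $n$ points that span a space of fixed dimension $p\ge2$, with leverages $O(1/n)$ and condition number at most $\kappa$. For target dimension $p$ and large even $n$, the answer is, up to constant factors,

$$\max\left\{n^{2/3},\ n\,\kappa^{-(p-1)/(p+3)}\right\}.$$

Below a constant multiple of this number, variable alternation converges linearly to the true distances from every starting point. This remains so with arbitrary valid bounds on the missing distances. Above a larger multiple, a problem with a unique completion can have a strict nonglobal minimizer.

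## 1 Introduction

Trosset (2002) extended classical multidimensional scaling (MDS) by allowing the dissimilarities to vary in a closed convex set. His convergence theorems for the resulting nonconvex problems produce fixed points of variable alternation, or constrained stationary points, and these need not be solutions. When the convex set is a single matrix, the difficulty is absent. We determine how many exact distances can be released before it arises.

Let $1$ denote the vector of ones, let $J=I-11'/n$, and let $\tau(\Delta)=-\frac12J\Delta J$. Throughout, $\Delta=[\delta_{ij}]$ is a symmetric matrix of *squared* dissimilarities with zero diagonal. On such matrices $\tau$ is injective. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_2$ for the spectral norm, $*$ for the Hadamard product, and $\lambda_k$ for the $k$th largest eigenvalue.

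For $p<n$, let $\Omega_n(p)$ be the set of positive semidefinite $n\times n$ matrices of rank at most $p$, and let $F_p$ denote squared distance to this set. We study the problem

$$\begin{array}{ll}\text{minimize}&F_p\circ\tau(\Delta)\\ \text{subject to}&\Delta\in\mathcal C_n.\end{array}\tag{1}$$

The data come from a centered $n\times r$ configuration matrix $Y$ of rank $r$, where $1\le r\le p$. Its matrix of squared interpoint distances is $\Delta^*$. The matrix $T=\tau(\Delta^*)=YY'$ has nonzero eigenvalues $\sigma_1\ge\dots\ge\sigma_r$.

**Definition 1** *Let $P$ be the orthogonal projector onto the column space of $[1,Y]$. The leverage of $Y$ is $h=\max_iP_{ii}$, and its condition number is $\kappa=\sigma_1/\sigma_r$.*

Leverage is affinely invariant and detects outlying points. The condition number measures how thin the configuration is.

**Definition 2** *Problem (1) is an exact problem of degree $d\ge1$ if $\mathcal C_n$ is defined by bounds $\ell_{ij}\le\delta_{ij}\le u_{ij}$, where $0\le\ell_{ij}\le\delta^*_{ij}\le u_{ij}\le\infty$, and each set $H(i)=\{j:\ell_{ij}<u_{ij}\}$ has at most $d$ elements. It is a completion problem if, in addition, $\ell_{ij}=0$ and $u_{ij}=\infty$ whenever $j\in H(i)$.*

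**Definition 3** *A step of variable alternation from $\Delta\in\mathcal C_n$ chooses any $B\in\Omega_n(p)$ nearest $\tau(\Delta)$ and returns the $\Delta^+\in\mathcal C_n$ that minimizes $\|\tau(\Delta^+)-B\|$. We call $\Delta$ a fixed point if some step returns $\Delta^+=\Delta$.*

Three bodies of work are close to ours. The first concerns the squared stress criterion, which can have nonglobal minimizers even when no distance is missing (Song et al., 2024; Criscitiello et al., 2025). For complete exact data, Criscitiello (2026) removed them by roughly doubling the dimension, and Yan and Zhao (2026) by adding one dimension.

The second concerns random sampling. Ge, Lee, and Ma (2016) excluded nonglobal minimizers from a regularized matrix completion problem, and Cheng and Ge (2018) showed that such results can fail when an adversary alters the pattern. For distances, Smith, Cai, and Tasissa (2024) and Li and Sun (2025) proved convergence from specially constructed starting points.

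The third permits arbitrary patterns of corrupted entries, even at unknown locations. The convex method of Chandrasekaran et al. (2011) is of this kind, and the staged algorithm of Netrapalli et al. (2014) tolerates on the order of $1/h$ corruptions per row. Nearest to Problem (1) is the alternating projection method of Deng and Wang (2025) for robust MDS. It tolerates on the order of $1/(h\kappa^2)$ corruptions per row, given a prescribed start and a prescribed sequence of thresholds.

Recoverability of $\Delta^*$ is therefore not our concern. We ask about *all* fixed points and *all* starting points of the unmodified Problem (1), and we seek a condition that cannot be improved.

In Section 2 we analyze a single step of variable alternation. In Section 3 we prove global linear convergence for exact problems in which

$$h\,d\,\min\left\{\sqrt d,\ \kappa^{(r-1)/(r+3)}\right\}$$

is less than a constant depending only on $p$. In Section 4 we construct completion problems, with $r=p\ge2$, which show that both terms in the minimum are sharp. Section 5 discusses the scope of these results.

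## 2 One Step of Variable Alternation

Consider an exact problem of degree $d$ and one step $\Delta\mapsto B\mapsto\Delta^+$. Write $B=XX'$, where $X$ is $n\times p$, and put

$$S=\tau(\Delta)-B,\qquad s=\|S\|,\qquad \Xi=\tau(\Delta-\Delta^+).$$

Thus $s^2=F_p\circ\tau(\Delta)$. The letter $C$ and the symbol $\lesssim$ refer to constants that depend only on $p$.

**Lemma 1**

*(a) $X'1=0$, $S1=0$, $SX=0$, and $\lambda_1(S)\le\lambda_p(B)$.*

*(b) $F_p\circ\tau(\Delta^+)\le s^2-\|\Xi\|^2$.*

*(c) There exist a vector $a$ and a symmetric matrix $\Theta$, with $\theta_{ij}\in[0,1]$ and $\theta_{ij}=1$ for $j\notin H(i)$, such that $E=B-T+a1'+1a'$ satisfies*

$$S=\Xi-\Theta*E,\qquad E-\Theta*E=\tfrac12(\Delta^*-\Delta^+).$$

**Proof:** Because $X$ minimizes $\|\tau(\Delta)-XX'\|^2$, we have $SX=0$. Then $\tau(\Delta)B=B^2$, so $B1=0$ and $S1=0$. Suppose that $S$ had a unit eigenvector $v$ with eigenvalue $\lambda>\lambda_p(B)$. Replacing the $p$th term in the spectral decomposition of $B$ by $\lambda vv'$ would lower the objective by $\lambda^2-\lambda_p(B)^2$. This proves (a).

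Since $\tau(\Delta^+)$ is the projection of $B$ into the convex set $\tau(\mathcal C_n)$, we have $\|\tau(\Delta^+)-B\|^2\le s^2-\|\Xi\|^2$. This proves (b).

Put $Z=\frac12(\Delta^*-\Delta^+)$ and choose $a$ with $JZJ=Z-a1'-1a'$. Then $S^+=\tau(\Delta^+)-B$ equals both $S-\Xi$ and $Z-E$. The derivative of $\|T+JZJ-B\|^2$ with respect to $Z_{ij}=Z_{ji}$ is $4S^+_{ij}$. Moving this entry toward zero is feasible, so $S^+_{ij}Z_{ij}\le0$. Hence $-S^+_{ij}$ lies between $0$ and $E_{ij}=Z_{ij}-S^+_{ij}$, and it equals $E_{ij}$ when $Z_{ij}=0$. This proves (c). □

Define $\mathcal H(K)=K-\Theta*K$. In the rest of this section $\epsilon>0$ satisfies $dh\le\epsilon^2$ and is smaller than a suitable constant depending only on $p$.

For an index set $L$, let $I_L$ be the corresponding coordinate projector. Every orthogonal projector $\Pi$ satisfies

$$\|\Pi I_L\|_2^2\le\sum_{i\in L}\Pi_{ii}.\tag{2}$$

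Each row and column of $\mathcal H(K)$ has at most $d$ nonzero entries. Consequently, for every $n\times n$ matrix $K$,

$$\|P\mathcal H(K)\|\le\epsilon\|K\|,\qquad \|\mathcal H(PK)\|\le\epsilon\|K\|,\qquad \|\mathcal H(PKP)\|_2\le\epsilon^2\|K\|.\tag{3}$$

The first inequality follows by applying (2) to each column, and the second is its adjoint. The third holds because the entries of $PKP$ are bounded by $h\|K\|$. Such estimates are standard in sparse plus low-rank decomposition (Chandrasekaran et al., 2011; Netrapalli et al., 2014).

The difficulty is that nothing bounds the leverage of $X$. We therefore regress $X$ on $Y$ after setting aside a few rows. Trimming by leverage is a familiar device (Dunagan and Vempala, 2004); here a row is trimmed according to the leverage of the rows that it does not observe.

**Lemma 2** *There exist a set $L$ with $|L|\le(4p+2)d$ and a decomposition $X=1x_0'+YM+W$ with the following properties. Let $w_i'$ denote the rows of $W$, let $N=\Theta*(WW')$, and let $\nu=\langle N,WW'\rangle^{1/2}$. Then*

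*(a) $\|N\|\le\nu$, $\ \|WW'\|\le\sqrt{d+1}\,\nu$, and $\sum_{i\notin L}\|w_i\|^2\lesssim\nu$;*

*(b) $\|PI_L\|_2\lesssim\epsilon$, and $\|PWv\|\lesssim\epsilon\|Wv\|$ for all $v\in\Re^p$;*

*(c) $\|NP\|\lesssim\epsilon\nu$ and $\|PNP\|\lesssim\epsilon^2\nu$.*

**Proof:** Let $\Pi$ project onto the column space of $[1,Y,X]$, and put

$$L=\Big\{j:\sum_{i\in H(j)}\Pi_{ii}>\tfrac12\Big\}.$$

The displayed sums total at most $d\,\mathrm{tr}\,\Pi\le(2p+1)d$, which bounds $|L|$. Choose $x_0$ and $M$ by least squares on the rows outside $L$. With $W_L=I_LW$ and $W_R=W-W_L$, the normal equations say that $PW_R=0$. Hence $PW=PI_LW$, and (b) follows from (2).

We have $\|N\|\le\nu$ because $\theta_{ij}^2\le\theta_{ij}$. Because $\theta_{ii}=1$,

$$\|WW'\|^2\le\nu^2+\sum_i\sum_{j\in H(i)}\|w_i\|^2\|w_j\|^2\le\nu^2+d\sum_i\|w_i\|^4\le(d+1)\nu^2.$$

If $j\notin L$, then $Ww_j$ lies in the range of $\Pi$, so by (2) at most half of its squared norm lies on $H(j)$. Summing over $j\notin L$ gives $\|WW_R'\|^2\le2\nu^2$. In particular $\|W_R\|^2\le\sqrt p\,\|W_RW_R'\|\lesssim\nu$, which completes (a).

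Finally, let $K=WW'-W_LW_L'=WW_R'+W_RW_L'$. This matrix has norm at most $2\nu$ and rank at most $2p$, and

$$N=I_LNI_L+K-\mathcal H(K).$$

The first term obeys both bounds in (c) because $\|PI_L\|_2\lesssim\epsilon$. So does the second, because $KP=W_RW_L'I_LP$ and $PKP=0$. For the third, (3) gives $\|\mathcal H(K)P\|\le2\epsilon\nu$ and, for every $K_1$,

$$|\langle P\mathcal H(K)P,K_1\rangle|=|\langle K,\mathcal H(PK_1P)\rangle|\le\sqrt{2p}\,\|K\|\,\epsilon^2\|K_1\|.\qquad\square$$

Now put $A=E-WW'$. For some vector $\tilde a$,

$$A=Y(MM'-I)Y'+YMW'+WM'Y'+\tilde a1'+1\tilde a'.\tag{4}$$

Hence $A=A_0+A_1+A_1'$ is an orthogonal sum, where

$$A_0=PAP,\qquad A_1=PA(I-P)=(YMW'+1\tilde a')(I-P).$$

Since $Y'1=0$, we have $\|YMW'(I-P)\|\le\|A_1\|$. Applying Lemma 2(b) to each row of $YMW'$ then gives

$$\|YMW'\|\lesssim\|A_1\|,\qquad\|YMW'P\|\lesssim\epsilon\|A_1\|.\tag{5}$$

Let $Q$ project onto the orthogonal complement of the columns of $[1,X]$. Then $S=QSQ$ and $QEQ=-QTQ$. Together with Lemma 1(c), this yields

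$$S+A=\mathcal H(A)+\Xi-N,\qquad S=Q\,[\,T+WW'+(S+A)\,]\,Q.\tag{6}$$

The next two lemmas describe a step that makes little progress, in the sense that

$$\|\Xi\|\le\epsilon^2s/\sqrt d.\tag{7}$$

**Lemma 3** *If (7) holds, then $\|S+A_0\|\lesssim\epsilon s$, $\ \|A_1\|\lesssim\epsilon s$, and $\nu\lesssim\epsilon^2s$.*

**Proof:** Put $\zeta=\epsilon^2(\|A_0\|+s)+\epsilon\|A_1\|$. We estimate $\langle S,WW'\rangle$ in two ways. By Lemma 1(c), Lemma 2, and (7),

$$\langle S,WW'\rangle=-\nu^2-\langle A,N\rangle+\langle\Xi,WW'\rangle\le-\nu^2+C\zeta\nu.\tag{8}$$

Next let $G=QWW'Q$, a positive semidefinite matrix of rank at most $p$. By (3) and (7), $\|\mathcal H(A)+\Xi\|_2\lesssim\zeta$. Therefore (6) gives

$$\begin{aligned}\langle S,WW'\rangle&=\langle T,G\rangle+\|G\|^2+\langle\mathcal H(A)+\Xi-N,G\rangle\\&\ge\|G\|^2-(\nu+C\zeta)\|G\|\ \ge\ -\tfrac14(\nu+C\zeta)^2.\end{aligned}$$

Comparison with (8) shows that $\frac34\nu^2\lesssim\zeta\nu+\zeta^2$. Hence $\nu\lesssim\zeta$.

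Put $\beta=\|A_0\|+\|A_1\|+s$, so that $\zeta\le\epsilon\beta$. By (3), (6), and (7), $\|S+A\|\lesssim\epsilon\beta$. From $S1=0$ and $SYM=-SW$ we obtain

$$-\langle S,A_1\rangle=\langle S,WW'\rangle+\langle S,YMW'P\rangle.$$

Using (5) and (8), we conclude that

$$\|A_1\|^2=\langle S+A,A_1\rangle-\langle S,A_1\rangle\lesssim\epsilon\beta\|A_1\|+\epsilon^2\beta^2.$$

Thus $\|A_1\|\lesssim\epsilon\beta$ and $\|S+A_0\|\lesssim\epsilon\beta$. It follows that $\beta\le2s+C\epsilon\beta$, so $\beta\lesssim s$ and $\zeta\lesssim\epsilon^2s$. □

**Lemma 4** *If (7) holds and $s>0$, then $\sigma_r\lesssim s\lesssim\|W\|^2$.*

**Proof:** By Lemma 3, $\|S+A\|\lesssim\epsilon s$. Together with (8), this gives

$$\langle S,T\rangle=-\langle S,E\rangle=s^2-\langle S,S+A\rangle-\langle S,WW'\rangle\ge s^2/2.$$

Multiplying (4) on both sides by the projector onto the columns of $Y$ shows that

$$\|Y(MM'-I)Y'\|\le\|A\|+2\|YMW'\|\lesssim s.$$

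Since $Q(YM+W)=0$, we have $QY=Q[Y(I-MM')-WM']$. Hence

$$\sqrt{\sigma_r}\,\|QY\|\le\|QYY'\|\le\|Y(I-MM')Y'\|+\|WM'Y'\|\lesssim s.$$

Therefore $s^2/2\le\langle S,QTQ\rangle\le s\|QY\|^2\lesssim s^3/\sigma_r$, which is the first claim.

By (6), every eigenvalue of $S$ is at least $-C\epsilon s$. Moreover $\|S\|_2\gtrsim s$, because $S$ is within $C\epsilon s$ of $-A_0$, whose rank is at most $p+1$. Thus $\lambda_1(S)\gtrsim s$.

By Lemma 1(a), $B+S$ has $p+1$ orthonormal eigenvectors, all orthogonal to $1$, with eigenvalues at least $\lambda_1(S)$. As $r\le p$, their span contains a unit vector $z$ with $Pz=0$. Then $X'z=W'z$ and $A_0z=0$, so

$$s\lesssim z'(B+S)z=\|W'z\|^2+z'(S+A_0)z\le\|W\|^2+C\epsilon s.$$

This proves the second claim. □

## 3 Global Convergence

By Lemma 4, variable alternation can stall away from a solution only if $W$ is large. Two features of Problem (1) oppose this: the diagonal weights $\theta_{ii}$ equal one, and dissimilarities are nonnegative. Each contributes one term to the minimum in the following result.

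**Theorem 1** *For each $p$ there is a constant $c_p\in(0,1)$ with the following property. Suppose that Problem (1) is exact of degree $d$ and that*

$$h\,d\,\omega\le c_p,\qquad\text{where }\ \omega=\min\left\{\sqrt d,\ \kappa^{(r-1)/(r+3)}\right\}.$$

*Then every step of variable alternation, from every $\Delta\in\mathcal C_n$, satisfies*

$$F_p\circ\tau(\Delta^+)\le\left(1-\frac{c_p^2}{d\,\omega^2}\right)F_p\circ\tau(\Delta),\tag{9}$$

*and the iterates converge linearly to $\Delta^*$. Moreover, $\Delta^*$ is the only fixed point and the only local minimizer. No other point at which $F_p\circ\tau$ is differentiable is a constrained stationary point.*

**Proof:** Take $\epsilon^2=c_p/\omega$, so that Section 2 applies when $c_p$ is small. Suppose that $s>0$ and that (7) holds. We claim that

$$\|W\|^2\lesssim\omega\epsilon^2s.\tag{10}$$

First, Lemmas 2(a) and 3 give $\|W\|^2\le\sqrt p\,\|WW'\|\lesssim\sqrt d\,\epsilon^2s$.

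Second, put $t=\kappa^{(r-1)/(r+3)}\in[1,\kappa]$ and $\rho^2=th\sigma_r$. In principal coordinates $Y_{ik}^2\le h\sigma_k$. The true points therefore lie in a box with one side at most $2\rho$ and $r-1$ sides at most $2\rho\sqrt{\kappa/t}$. This box can be partitioned into at most $C(\kappa/t)^{(r-1)/2}=Ct^2$ cells of diameter at most $\rho$.

Let $L_1=\{i\in L:\|w_i\|^2\ge2\rho^2\}$. Classify its indices by cell and by the direction of $w_i$. We obtain at most $Ct^2$ classes, within each of which

$$\delta^*_{ij}\le\rho^2\qquad\text{and}\qquad w_i'w_j\ge\tfrac12\|w_i\|\|w_j\|.$$

Now $WW'=N-\mathcal H(A)+\mathcal H(E)$. By Lemma 1(c) and $\delta^+_{ij}\ge0$, we have $\mathcal H(E)_{ij}\le\delta^*_{ij}/2$. For $i,j$ in the same class, it follows that

$$\tfrac12\|w_i\|\|w_j\|\le|N_{ij}|+|A_{ij}|+\tfrac12\rho^2\le|N_{ij}|+|A_{ij}|+\tfrac14\|w_i\|\|w_j\|.$$

Rearrange, square, and sum within classes. The Cauchy-Schwarz inequality then gives

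$$\Big(\sum_{i\in L_1}\|w_i\|^2\Big)^2\lesssim t^2\left(\|N\|^2+\|I_LAI_L\|^2\right)\lesssim(t\epsilon^2s)^2,$$

because $\|I_LAI_L\|\lesssim\epsilon^2\|A_0\|+\epsilon\|A_1\|\lesssim\epsilon^2s$.

The rows in $L\setminus L_1$ contribute at most $2|L|\rho^2\lesssim t\epsilon^2\sigma_r\lesssim t\epsilon^2s$ to $\|W\|^2$, by Lemma 4. The rows outside $L$ contribute at most $C\nu\lesssim\epsilon^2s$. This establishes (10).

Lemma 4 and (10) give $s\le Cc_ps$, with $C$ independent of $c_p$. For small $c_p$ this is impossible. Hence (7) fails whenever $s>0$, and Lemma 1(b) yields (9).

If $s=0$, then Lemma 1(b) gives (9) and $\Xi=0$. So $\Delta^+=\Delta$ and (7) holds. Lemma 3 gives $A=0$ and $\nu=0$, whence $W=0$, $E=0$, and $\Delta=\Delta^*$. Thus $\Delta^*$ is the only feasible zero of the objective and, by (9), the only fixed point.

Along the iteration the step lengths $\|\Xi\|\le s$ are bounded by a decreasing geometric sequence. The iterates therefore converge linearly to a feasible zero, which is $\Delta^*$.

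Finally, the convex function $\|\tau(\cdot)-B\|^2$ majorizes $F_p\circ\tau$ and agrees with it at $\Delta$. Suppose that $\Delta$ is a local minimizer, or a constrained stationary point at which $F_p\circ\tau$ is differentiable. Then $\Delta$ has the same property for the majorant, so it minimizes the majorant on $\mathcal C_n$ and is a fixed point. □

## 4 Examples with Nonglobal Minimizers

We first construct a nonglobal minimizer for a rank-one problem with known diagonal. We then make that problem the thin coordinate of a configuration. The auxiliary notation of Sections 2 and 3 is no longer in force.

Let $n$ be even and let $t$ be an integer with $420\le t\le n^{1/3}$. Put

$$g=\lceil20n/t^3\rceil,\qquad m=t^2g,\qquad q=n/2-2m.$$

Then $20n\le mt\le21n$ and $0.4n\le q\le0.5n$.

Partition $\{1,\dots,n/2\}$ into sets $\Gamma_1,\Gamma_2,\Gamma_3$ of sizes $m,m,q$, and divide $\Gamma_1$ into $t^2$ clusters of size $g$. Declare a pair *missing* if it joins different clusters or joins $\Gamma_1$ to $\Gamma_2$. Let $\mathcal O$ consist of all other ordered pairs, including the diagonal.

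**Lemma 5** *There exist $x,y\in\Re^{n/2}$, with $0<y_i<1.1$ for all $i$ and $y_i=1$ on $\Gamma_3$, such that $x$ is a strict local minimizer of*

$$f(\xi)=\sum_{(i,j)\in\mathcal O}(\xi_i\xi_j-y_iy_j)^2.$$

*Furthermore, $f(x)>0$, $\|x\|^2\ge6n$, no entry of $x$ vanishes, and $|x_ix_j-y_iy_j|\le t$ for every missing pair.*

**Proof:** Let $b=m/(10q)$, so that $b\le1/80$ and $4\le bt\le5.25$. Choose $\gamma\in(1,1.1)$ with

$$\gamma^2-1=(\gamma+b)/10,$$

and put $\beta=\gamma+b-(1-b^2)/10\in(0.9,1.1)$. By the intermediate value theorem there is an $a>0$ with $0.3t<a^2<t$ and

$$a^4-(a^2b+\beta)^2=\beta t^2/10.$$

Put $\eta=ab+\beta/a$. Since $a^2b>1.2>\beta$, we have $\eta<2ab$. Also $(2ab)^2<4(bt)b<1$.

Let $(x_i,y_i)$ equal $(a,\eta)$ on $\Gamma_1$, $(-1,\gamma)$ on $\Gamma_2$, and $(b,1)$ on $\Gamma_3$. Then $\|x\|^2\ge ma^2\ge6n$. On missing pairs, $|x_ix_j-y_iy_j|$ is $a^2-\eta^2$ or $a+\eta\gamma$, and both are at most $t$. The pairs in $\Gamma_2\times\Gamma_3$ show that $f(x)>0$.

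For $i$ in $\Gamma_1,\Gamma_2,\Gamma_3$ respectively, $-\frac14\partial f/\partial\xi_i$ at $x$ equals

$$\begin{aligned}g(\eta^2-a^2)a+q(\eta-ab)b&=(g/a)\left[(a^2b+\beta)^2-a^4+\beta t^2/10\right],\\ -m(\gamma^2-1)+q(\gamma+b)b&=m\left[1-\gamma^2+(\gamma+b)/10\right],\\ m(\eta-ab)a-m(\gamma+b)+q(1-b^2)b&=m\left[\beta-\gamma-b+(1-b^2)/10\right].\end{aligned}$$

All three vanish, so $x$ is stationary.

In the local coordinates $\xi_i=x_ie^{\phi_i}$, half of the Hessian form at $\phi=0$ is

$$\sum_{(i,j)\in\mathcal O}\pi_{ij}(\phi_i+\phi_j)^2,\qquad\pi_{ij}=x_ix_j(2x_ix_j-y_iy_j).$$

The weights that involve $\Gamma_1$ are $a^2(2a^2-\eta^2)$ and $ab(2ab-\eta)$, and both are positive. The weights exceed $\frac12$ on $\Gamma_2\times\Gamma_2$, exceed $b$ on $\Gamma_2\times\Gamma_3$, and exceed $-b^2$ on $\Gamma_3\times\Gamma_3$.

Let $\mu_2$ and $\mu_3$ be the averages of $\phi_i^2$ over $\Gamma_2$ and $\Gamma_3$, and let $\mu_{23}$ be the average of $(\phi_i+\phi_j)^2$ over $\Gamma_2\times\Gamma_3$. Then $\mu_3\le2\mu_2+2\mu_{23}$. The pairs within $\Gamma_2\cup\Gamma_3$ contribute at least

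$$m^2\mu_2+2mqb\,\mu_{23}-4q^2b^2\mu_3\ \ge\ m^2\left(0.92\,\mu_2+0.12\,\mu_{23}\right).$$

This is positive unless $\phi$ vanishes on $\Gamma_2\cup\Gamma_3$. The diagonal terms control $\phi$ on $\Gamma_1$. Hence the Hessian is positive definite. □

**Theorem 2** *For each $p\ge2$ there is a constant $C_p$ with the following property. For every even $n$ and every integer $t$ with $C_p\le t\le n^{1/3}$, there is a completion problem with $r=p$ and*

$$h\le C_p/n,\qquad\kappa\le C_p\,t^{(p+3)/(p-1)},\qquad d\le84\,n/t,$$

*for which $\Delta^*$ is the unique global minimizer of Problem (1) and some other matrix is a strict local minimizer.*

**Proof:** *The configuration.* Let $\varrho=\sqrt t\,\lceil t^{2/(p-1)}\rceil$. The cube $[-\varrho,\varrho]^{p-1}$ contains a grid of spacing $2\sqrt t$ with more than $t^2$ nodes. Define $v_i\in\Re^{p-1}$ by giving each cluster, and also $\Gamma_2$, a node of its own, and by distributing $\Gamma_3$ as evenly as possible among the points $\pm\varrho e_1,\dots,\pm\varrho e_{p-1}$. Translate so that $\sum_iv_i=0$, and let $V$ have rows $v_i'$.

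The scatter matrix of the points of $\Gamma_3$ about their mean has least eigenvalue $\gtrsim n\varrho^2$. This exceeds $2n$ if $C_p$ is large. The same lower bounds hold for $V'V$.

The true configuration consists of the $n$ points $(v_i,\pm y_i)$, labeled $(i,\pm)$. Its scatter matrix is $2\,\mathrm{diag}(V'V,\|y\|^2)$, where $\|v_i\|\lesssim\varrho$ and $0.4n\le\|y\|^2<n$. Hence $h\lesssim1/n$ and $\kappa\lesssim\varrho^2\lesssim t^{(p+3)/(p-1)}$.

Omit the four distances between $(i,\pm)$ and $(j,\pm)$ whenever $(i,j)$ is missing. The degree is $d=4m\le84n/t$. The points arising from $\Gamma_3$ affinely span $\Re^p$, and all distances to them are known. They determine the remaining points, so $\Delta^*$ is the unique global minimizer.

*A change of basis.* List the points $(i,+)$ first, and put

$$\widehat K=\tfrac12\,UKU,\qquad U=\frac1{\sqrt2}\begin{bmatrix}I&I\\I&-I\end{bmatrix}.$$

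Then $F_p(K)=4F_p(\widehat K)$. For feasible $\Delta$, let $Z=\frac12(\Delta^*-\Delta)$. Let $Z_1,Z_2,Z_3$ be the upper left, upper right, and lower right blocks of $\widehat Z$. All three vanish on $\mathcal O$. With $J$ now of order $n/2$,

$$\widehat{\tau(\Delta)}=\begin{bmatrix}VV'+JZ_1J&JZ_2\\Z_2'J&yy'+Z_3\end{bmatrix}.\tag{11}$$

Define $\Delta^0$ by $Z_1=Z_2=0$ and $(Z_3)_{ij}=x_ix_j-y_iy_j$ on the missing pairs. The entries of $Z$ are then $\pm(Z_3)_{ij}$, of modulus at most $t$. Each omitted squared distance is at least $4t$, so $\Delta^0$ is nonnegative and hence feasible.

Let $S_0$ agree with $yy'-xx'$ on $\mathcal O$ and vanish elsewhere. At $\Delta^0$, the matrix (11) is $\mathrm{diag}(VV',\,xx'+S_0)$. Stationarity of $x$ means that $S_0x=0$. Hence $\|S_0\|^2=y'S_0y$, and

$$\sqrt{f(x)}=\|S_0\|\le\|y\|^2<n.$$

Exactly $p$ eigenvalues of (11) therefore exceed $n$. The unique nearest element of $\Omega_n(p)$ is $\mathrm{diag}(VV',xx')$, and $F_p\circ\tau(\Delta^0)=4f(x)>0$.

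*Local minimality.* Let $\Delta$ be feasible and near $\Delta^0$. Because of the spectral gap, the element of $\Omega_n(p)$ nearest (11) is $\tilde X\tilde X'$, where

$$\tilde X=\begin{bmatrix}\tilde V&z\\R&\xi\end{bmatrix}\quad\text{is near}\quad\begin{bmatrix}V&0\\0&x\end{bmatrix}.$$

After a small rotation of the columns, $e_p$ is the leading right singular vector of $[R,\xi]$, so that $R'\xi=0$. We bound the blocks of the residual $\widehat{\tau(\Delta)}-\tilde X\tilde X'$.

In the lower right block, the entries in $\mathcal O$ have sum of squares at least

$$f(\xi)-2\sqrt{f(\xi)}\,\|RR'\|\ \ge\ f(\xi)-2n\|R\|^2.$$

The upper right block is $JZ_2-\tilde VR'-z\xi'$. Keep only its rows in $\Gamma_3$, subtract their mean, and project each row orthogonally to $\xi$. These operations do not increase the norm. They annihilate $z\xi'$, and also $JZ_2$, whose rows in $\Gamma_3$ are equal. The scatter bound persists for $\tilde V$ near $V$, so what remains has squared norm at least $2n\|R\|^2$. This block occurs twice, and therefore

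$$\tfrac14F_p\circ\tau(\Delta)\ge f(\xi)+2n\|R\|^2\ge f(x).\tag{12}$$

*Strictness.* Suppose that equality holds throughout (12). Then $R=0$, $\xi=x$, and all discarded parts of the residual vanish. In particular, $Z_3$ is the same as for $\Delta^0$.

Next, $JZ_2=zx'$. The columns in $\Gamma_3$ give $z=0$. Each column of $Z_2$ is then constant and vanishes on $\Gamma_3$, so $Z_2=0$.

Finally, $VV'+JZ_1J=\tilde V\tilde V'$, so the squared distances of $\tilde V$ are those of $V$ less $2Z_1$. The two configurations have the same distances to the points of $\Gamma_3$, which affinely span $\Re^{p-1}$. They are thus congruent, and $Z_1=0$. Hence $\Delta=\Delta^0$. □

Theorems 1 and 2 together locate the threshold.

**Theorem 3** *Fix $p\ge2$ and $\mu\ge C_p$. For $\bar\kappa\ge1$, let $d^*(n,\bar\kappa)$ be the largest $d\le n$ such that no completion problem of degree $d$ with $r=p$, $h\le\mu/n$, and $\kappa\le\bar\kappa$ has a nonglobal local minimizer. For all sufficiently large even $n$ and all $\bar\kappa\ge1$, the ratio of $d^*(n,\bar\kappa)$ to*

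$$\max\left\{n^{2/3},\ n\,\bar\kappa^{-(p-1)/(p+3)}\right\}$$

*lies between positive constants that depend only on $p$ and $\mu$. The same holds with exact problems in place of completion problems, or with fixed points in place of local minimizers.*

**Proof:** Put $\alpha=(p-1)/(p+3)$. Theorem 1 applies if $d\le(c_pn/\mu)^{2/3}$ or $d\le c_pn/(\mu\bar\kappa^{\alpha})$. This gives the lower bound in every version.

For the upper bound, let $t=\lfloor\min\{n^{1/3},(\bar\kappa/C_p)^{\alpha}\}\rfloor$. If $t\ge C_p$, then Theorem 2 gives $d^*<84n/t$. Its example serves in every version, because completion problems are exact and local minimizers are fixed points. If $t<C_p$ and $n$ is large, then $\bar\kappa$ is bounded in terms of $p$, and $d^*\le n$ suffices. □

## 5 Discussion

For exact data in fixed dimension with $h=O(1/n)$, our results have the following consequences.

1. If $\kappa$ is bounded, then each point can lose a fixed positive fraction of its distances, in any pattern, and variable alternation still succeeds from every start. No penalty term or extra dimension is needed.

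2. The shape of the configuration really matters. The tolerable fraction decreases like $\kappa^{-1/5}$ in the plane and like $\kappa^{-1/3}$ in space.

3. The decrease stops. However thin the configuration, each point can lose on the order of $n^{2/3}$ distances.

4. The threshold reflects the optimization problem rather than a shortage of information. The examples in Theorem 2 can be solved by trilateration. When $t$ is of order $n^{1/3}$, only $O(n^{4/3})$ of their distances are missing.

We have not tried to obtain good constants, and we do not claim that the rate in (9) is optimal. Theorem 1 allows the target dimension to exceed the true dimension, but we have proved sharpness only when the two agree. Our hypotheses also exclude the molecular experiments reported by Trosset (2002), in which every distance is known only to within an interval. Extending the analysis to inexact data, and to the order constraints of nonmetric MDS, remains to be done.
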